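# NetSSF: Spectral Approximation of the NetMF Matrix by Sparse Skeleton Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepWalk implicitly factorizes the NetMF matrix $X$, the entrywise truncated logarithm of a dense random-walk matrix $K$. The NetSMF algorithm of Qiu et al. sparsifies $K$ and then takes the logarithm. Its error is bounded in spectral norm before the logarithm, but only in Frobenius norm after it. We show that this approach needs $\Omega(n^2)$ samples to remain spectrally accurate after the logarithm.

We present NetSSF, which obtains such accuracy in nearly linear time. For a network with $n$ vertices, $m$ edges and window size $T$, it runs in time $\tilde O(Tm\epsilon^{-2})$ and returns a factorization with $\tilde O(n\epsilon^{-2})$ non-zeros. The spectral error is at most $\epsilon\|\min(1,K)\|$, and the same holds under any prescribed diagonal weighting. Degree weighting gives both NetSMF error bounds in stronger form. For the variant $\log(1+K)$, the error is purely relative. We also construct a single sparse matrix that meets the degree-weighted worst-case bound, with sparsity optimal up to a logarithm.

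## 1 Introduction

Many network embeddings are matrix factorizations. DeepWalk [1] implicitly factorizes a matrix with a closed form, and NetMF [2] embeds a network through the leading singular vectors of that matrix. Because the matrix is dense, NetSMF [3] replaces it with a sparse one, using the random-walk sparsifiers of Cheng et al. [4].

Singular vectors are stable under perturbations of small spectral norm, so one wants a spectral bound for the matrix that is actually factorized. The analysis in [3] gives such a bound only before the logarithm is applied. To our knowledge, later systems [5, 6, 7] do not supply one in nearly linear time. General methods based on sketching or column sampling [8, 9, 10] have errors proportional to a Frobenius norm or a larger quantity. This can exceed the spectral norm by a power of $n$.

Our approach is to sample rows and columns of the matrix *after* the logarithm. We recover the sampled entries from a few products with the matrix *before* the logarithm. Table 1 summarizes the results.

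**Table 1: Guarantees for the matrix after the logarithm.**

| | Error | Time | Non-zeros |
|---|---|---|---|
| NetSMF [3] | Frobenius, worst case | $O(T^2m\epsilon^{-2}\log^2 n)$ | $O(Tm\epsilon^{-2}\log n)$ |
| Theorem 1 | spectral, instance-dependent | $\tilde O(Tm\epsilon^{-2})$ | $\tilde O(n\epsilon^{-2})$, factored |
| Theorem 2, for $\log(1+K)$ | spectral, relative | $\tilde O(Tm\epsilon^{-2})$ | $\tilde O(n\epsilon^{-2})$, factored |
| Theorem 3, for $O(1)$ negative samples | spectral, worst case | $\tilde O(Tm\epsilon^{-2}+n\epsilon^{-4})$ | $O(n\epsilon^{-2}\log n)$ |

The contributions are as follows.

**Accuracy.** The singular value bound of [3] now holds after the logarithm. The Frobenius bound of [3] follows in a sharper form. Both are worst cases of a bound that adapts to the network.

**Efficiency.** Up to logarithmic factors, the construction is faster than NetSMF by a factor $T$, and its output is smaller by a factor $Tm/n$.

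**Lower Bounds.** Taking the logarithm of a spectral sparsifier cannot give our guarantee with $o(n^2)$ non-zeros. No single matrix can give it with $o(\min(n\epsilon^{-2},n^2))$ non-zeros.

The results are theoretical. The hidden powers of the logarithm are large, and we report no experiments.

## 2 Preliminaries

Let $G$ be an undirected weighted network without isolated vertices. It has adjacency matrix $A$, degrees $d_{\min}=d_1\le\dots\le d_n$, degree matrix $D$ and volume $\operatorname{vol}(G)=\sum_i d_i$. Let $b\ge1$ be the number of negative samples. Scalar functions and the relation $\le$ act entrywise on matrices.

**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| $M$ | $\frac1T\sum_{r=1}^T(D^{-1}A)^rD^{-1}$ |
| $K$ | $\frac{\operatorname{vol}(G)}{b}M$ |
| $X$ | the NetMF matrix $\log\max(1,K)$ |
| $H$ | the envelope $\min(1,K)$ |
| $\pi_u$ | $d_u/\operatorname{vol}(G)$ |
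| $W$ | a diagonal matrix of positive weights $w_u$ |
| $\Vert\cdot\Vert$, $\sigma_i$ | spectral or Euclidean norm, $i$-th largest singular value |

The matrix $K$ is symmetric and nonnegative, and a product $Kx$ costs $O(Tm)$. Since $D^{-1}A$ is stochastic and $\|D^{-1/2}AD^{-1/2}\|\le 1$,

$$K\pi=\tfrac1b\mathbf 1,\qquad \tfrac1b\le\max_{u,v}K_{uv}\le\tfrac{\operatorname{vol}(G)}{d_{\min}},\qquad \|D^{1/2}KD^{1/2}\|\le\tfrac{\operatorname{vol}(G)}b. \tag{1}$$

NetSMF computes a spectral sparsifier $\tilde L$ of $L=D-DMD$. It sets $\tilde M=D^{-1}(D-\tilde L)D^{-1}$ and $\tilde X=\log\max(1,\frac{\operatorname{vol}(G)}b\tilde M)$. Theorems 2 and 3 of [3] state that

$$\sigma_i(\tilde M-M)\le\frac{4\epsilon}{\sqrt{d_id_{\min}}},\qquad \|\tilde X-X\|_F\le\frac{4\epsilon\operatorname{vol}(G)}{b\sqrt{d_{\min}}}\Big(\sum_i\frac1{d_i}\Big)^{1/2}. \tag{2}$$

The second bound leaves much room. From $(\log\max(1,x))^2\le x$ and (1) we get $\|X\|_F^2\le\mathbf 1^\top K\mathbf 1\le\frac{\operatorname{vol}(G)}b\sum_i d_i^{-1}$. Hence the zero matrix satisfies that bound whenever $\epsilon^2\ge b/(16n)$. For smaller $\epsilon$ and constant $b$, the sampling costs as much as computing $X$ exactly.

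We work in the real RAM model, with unit-cost elementary functions and unit-cost uniform and Poisson sampling. The notation $\tilde O$ hides fixed powers of $\log\nu$, where

$$\nu=\frac{nb}{\epsilon}\cdot\frac{\operatorname{vol}(G)}{d_{\min}}\cdot\frac{w_{\max}}{w_{\min}}.$$

We write $\Lambda=\log\nu$ and $\ell=\lceil c\log\nu\rceil$ for a large constant $c$. "With high probability" means with probability at least $1-1/n$.

## 3 Network Embedding as Sparse Skeleton Factorization (NetSSF)

### 3.1 Skeleton Factorization

**Definition 1.** A *factorization* is a partitioned matrix $\mathcal N=\begin{pmatrix}P&F\\Q&-Z\end{pmatrix}$ whose *core* $Z$ is invertible or empty. Its *value* is $\operatorname{val}\mathcal N=P+FZ^{-1}Q$.

A matrix is a factorization of itself with an empty core. Scaling or transposing $\mathcal N$ does the same to its value. To add values, we add the blocks $P$, concatenate the blocks $F$, stack the blocks $Q$, and take the direct sum of the cores. The value can be dense and of high rank even when $\mathcal N$ is sparse.

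**Definition 2.** Let $Y\in\mathbb R^{I\times J}$ and $\lambda>0$. Independently put each column $v$ in $J'$ with probability $q_v$, and each row $u$ in $I'$ with probability $q'_u$. Set

$$C=\big(Y_{uv}/\sqrt{q_v}\big)_{I\times J'},\qquad R=\big(Y_{uv}/\sqrt{q'_u}\big)_{I'\times J},\qquad B=\big(Y_{uv}/\sqrt{q'_uq_v}\big)_{I'\times J'}.$$

The *skeleton* of $Y$ is the factorization

$$\mathcal S=\left(\begin{array}{c|cc}0&0&C\\\hline R&-\lambda\mathbf I&-B\\0&-B^\top&\lambda\mathbf I\end{array}\right). \tag{3}$$

Its value is the regularized CUR approximation $C(B^\top B+\lambda^2\mathbf I)^{-1}B^\top R$.

**Definition 3.** A pair of vertex sets $(I,J)$ is a *$(k,k')$-block* if the row sums of $H_{IJ}$ are at most $k$ and its column sums are at most $k'$.

### 3.2 The NetSSF Algorithm

**Step 1: Balancing.** We compute a positive vector $p$ with $WHWp\le13\|WHW\|\,p$. We then group the vertices into $g=O(\log^2\nu)$ classes, on each of which $p$ and $w$ vary by at most a factor 2. Each pair of classes is a $(k,k')$-block for explicit $k,k'$ (Lemma 4).

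**Step 2: Recursive Refinement.** In a block, a skeleton needs about an $\epsilon^{-2}/k$ fraction of the columns. Each row of $X$ then has only $\tilde O(\epsilon^{-2})$ sampled non-zeros, and hashing finds them (Lemma 5).

Measuring all of these entries to precision $\epsilon$ by hashing would take about $\epsilon^{-3}$ products. We instead measure them coarsely and approximate the measurement error by another skeleton. That error has smaller entries, so it needs fewer samples, which we can afford to measure more precisely. Define

$$\gamma_j=\frac{\epsilon}{208\,g\cdot336^j},\qquad \eta_0=\Lambda,\qquad\eta_j=2^{-2^j}\quad(j\ge1),$$

and let $h$ be the first index with $\eta_h\le\gamma_h$. We run Algorithm 1 on every pair of classes, starting from $N=0$ and $j=0$.

> **Algorithm 1: Refine$(I,J,k,k',N,j)$**
>
> **Input:** a $(k,k')$-block $(I,J)$ and a sparse $N$ with $|X_{IJ}-N|\le\eta_jH_{IJ}$.
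>
> **Output:** a factorization whose value is within $\gamma_j\sqrt{kk'}$ of $X_{IJ}$.
>
> 1. If $j=h$, return $N$.
> 2. Set $\lambda=\gamma_j\sqrt{kk'}/21$, $s=\ell(21\eta_j/\gamma_j)^2$, $q=\min(1,s/k)$ and $q'=\min(1,s/k')$. Sample $J'\subseteq J$ at rate $q$ and $I'\subseteq I$ at rate $q'$.
> 3. Use Lemma 5 to estimate $X$ on $I\times J'$ and on $I'\times J$, with entrywise error at most $\eta_{j+1}H$.
> 4. With these estimates, call Refine at level $j+1$ on $(I,J',2qk,k')$, $(I',J,k,2q'k')$ and $(I',J',2qk,2q'k')$.
> 5. Consider the skeleton $\mathcal S$ of $Y=X_{IJ}-N$. Replace the submatrices of $X$ in it by the three returned values, and call the result $\hat{\mathcal S}$. Form a factorization with value $\hat{\mathcal S}$ by scaling, transposing, padding with zeros and adding.
> 6. Move the rows and columns of the lower right block of $\hat{\mathcal S}$ into the core of this factorization (Lemma 3). Add $N$ and return the result.

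**Step 3: Assembly.** We add the factorizations of all blocks, padded with zeros, and average the sum with its transpose. The value is $\hat X$. The embedding is $U_d\sqrt{\Sigma_d}$, taken from the rank-$d$ truncated SVD $\hat X_d$.

**Complexity Analysis.** A call at level $j$ uses $\tilde O(\gamma_j^{-2}\eta_j^2/\eta_{j+1})=\tilde O(\gamma_j^{-2})$ products with $K$. The precision is squared at each level, so the depth is doubly logarithmic. Constant-factor losses per level therefore cost only a polylogarithmic factor overall.

### 3.3 Approximation Error Analysis

Let $0<\epsilon<1$. Proofs are in the Appendix.

**Theorem 1.** *For every network and every $W$, with high probability NetSSF runs in time $\tilde O(Tm\epsilon^{-2})$ and returns a factorization with $\tilde O(n\epsilon^{-2})$ non-zeros whose value $\hat X$ is symmetric and satisfies*

$$\|W(\hat X-X)W\|\le\epsilon\,\|WHW\|. \tag{4}$$

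*The inverse of the core can be replaced by a matrix polynomial so that (4) still holds and a product with the resulting matrix costs $\tilde O(n\epsilon^{-3})$.*

**Corollary 1.** *With $W=D^{1/2}$,*

$$\|D^{1/2}(\hat X-X)D^{1/2}\|\le\epsilon\operatorname{vol}(G)/b. \tag{5}$$

*Every symmetric $\hat X$ satisfying (5) also satisfies, for $i+j\le n+1$,*

$$\sigma_{i+j-1}(\hat X-X)\le\frac{\epsilon\operatorname{vol}(G)}{b\sqrt{d_id_j}},\qquad\|\hat X-X\|_F\le\frac{\epsilon\operatorname{vol}(G)}b\Big(\sum_i\frac1{d_i^2}\Big)^{1/2}. \tag{6}$$

*With $W=\mathbf I$, we have $\|X-\hat X_d\|\le\sigma_{d+1}(X)+2\epsilon\|H\|$ for every $d$.*

Taking $j=1$ in (6) gives the first bound of (2), on the scale of $K$, but now after the logarithm. The Frobenius bound replaces each term $1/(d_id_{\min})$ of (2) by $1/d_i^2$.

A common alternative to the truncated logarithm is $\log(1+x)$ [6]. For this choice the envelope disappears from the bound.

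**Theorem 2.** *Within the time and size bounds of Theorem 1, one can compute a factorization whose value $\hat X$ satisfies, with high probability,*

$$\|\hat X-\log(1+K)\|\le\epsilon\,\|\log(1+K)\|.$$

If only (5) is required, the output can be one sparse matrix, as in NetSMF.

**Theorem 3.** *There is an algorithm that, with high probability, computes a symmetric matrix $\hat X$ satisfying (5), with $O(ns)$ non-zeros, in time $O(Tms+ns^2)$, where $s=O(b\epsilon^{-2}\log n)$.*

**Discussion of the Error.** The norm $\|H\|$ is at most the largest number of vertices in a ball of radius $T$. On a planar grid this is $O(T^2)$, whereas the worst-case scale $\operatorname{vol}(G)/(bd_{\min})$ is always at least $n/b$.

If every non-zero entry of $K$ is at least $e$, then $H\le X$, and (4) is a relative bound for the truncated logarithm too. This holds for unweighted networks of maximum degree $\Delta$ once $2m\ge ebT\Delta^{T+1}$.

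**Example.** Take $\sqrt n$ disjoint stars of equal size, with $T\ge2$, $b=1$ and $n$ large. Then $H\le X$, and the top singular value of $X$ has multiplicity at least $\sqrt n$. Any matrix within $\epsilon\|H\|$ of $X$ therefore has rank at least $\sqrt n$. For constant $\epsilon$, an approximation built from $\tilde O(\epsilon^{-2})$ columns cannot satisfy (4).

## 4 Lower Bounds

A network with only $n-2$ edges already shows the limits of sparse approximation.

**Theorem 4.** *Let $G$ be two disjoint unweighted stars with $k$ leaves each. Let $T\ge2$, $b=1$ and $\epsilon\le1/50$, and suppose that $\hat X$ satisfies (5).*

*(a) The matrix $\hat X$ has $\Omega(\min(n\epsilon^{-2},n^2))$ non-zeros.*

*(b) Suppose also that $\hat X=\log\max(1,\operatorname{vol}(G)D^{-1}(D-\tilde L)D^{-1})$, where $\tilde L\preceq2L$ is the Laplacian of a graph with nonnegative weights. Then $\hat X$ has at least $k^2/300$ non-zeros.*

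By (a), the sparsity in Theorem 3 is optimal for $b=1$ up to a factor $O(\log n)$. Part (b) covers every sparsifier allowed in the analysis of [3]. A path sample adds only one edge, so NetSMF needs $\Omega(n^2)$ samples to reach (5), even for constant $\epsilon$.

## 5 Related Work

### 5.1 Network Embedding

LightNE [5] reduces the number of NetSMF samples by downsampling edges, and still takes the logarithm of a sparsifier. SketchNE [6] takes the logarithm of a low-rank approximation, and its bound depends on the discarded spectrum. FREDE [7] sketches a related PageRank matrix with a covariance guarantee, but needs quadratic time to process all rows.

### 5.2 Entrywise Transformed Matrices

Liang et al. [8] and Jiang et al. [9] compute low-rank approximations of $\log(1+|K|)$ from linear sketches. In the stronger result [9], the excess squared Frobenius error is $\epsilon\|\log(1+|K|)\|_F^2$. Theorem 2 approximates the whole matrix relative to its spectral norm. It uses adaptive products, whereas [9] makes a single pass over a stream.

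Our Lemma 5 is the Count-Min sketch with bit testing of Cormode and Muthukrishnan [11]. The estimator in Lemma 4 uses the Laplace-transform and Poisson viewpoint of Cohen [12] and of Pettie and Wang [13].

### 5.3 Row, Column and Entry Sampling

Chiu and Demanet [14] analyzed regularized skeletons. Swartworth and Woodruff [15] approximate eigenvalues from $\tilde O(\epsilon^{-2})$ sampled rows and columns. Closest to our sampling step, Bhattacharjee, Musco and Rutkowski [10] approximate a symmetric matrix $Y$ in spectral norm by a truncated Nyström method. Their error is $\epsilon n$ for bounded entries, and $\epsilon\|Y\|_F$ under squared column-norm sampling.

Lemma 2 is a variant of these results, proved by the ridge leverage argument [16]. Theorem 3 combines it with entry sampling in the style of Achlioptas and McSherry [17]. Trading sample size against precision recalls multilevel Monte Carlo [18], and writing a rational matrix expression as one Schur complement is classical.

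The new ingredients are the balancing step, which moves the error to a spectral scale, and the recursion, which keeps the number of products at $\tilde O(\epsilon^{-2})$.

## 6 Conclusion

The NetMF matrix can be approximated in spectral norm, logarithm included, within the time budget of NetSMF up to logarithmic factors. The approximation is a sparse factorization, and its error adapts to the network.

**Future Work.** We do not know whether $H$ can be replaced by $X$ in (4) for all networks. We also do not know whether a single sparse matrix satisfying (4) can be found in nearly linear time. Finally, a product with our factorization costs $\tilde O(n\epsilon^{-3})$, and it would be useful to reduce this to the size of the factorization.

## APPENDIX

We use three standard facts.

- If $|Y|\le Y'$, then $\|Y\|\le\|Y'\|$.
- By the Schur test, a $(k,k')$-block has $\|H_{IJ}\|\le\sqrt{kk'}$.
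- By the matrix Bernstein inequality [19], independent, centered, symmetric matrices $\Xi_i$ of order at most $n$, with $\|\Xi_i\|\le r$ and $\|\sum_i\mathbb E\,\Xi_i^2\|\le v$, satisfy
$$\Pr\Big(\big\|\textstyle\sum_i\Xi_i\big\|\ge t\Big)\le2n\exp\Big(-\dfrac{t^2/2}{v+rt/3}\Big).$$

Every randomized step uses fresh randomness. Conditionally on the past, each fails with probability at most $\nu^{O(1)}e^{-\Omega(\ell)}$. There are $\tilde O(1)$ steps, so a union bound covers all of them when $c$ is large.

### A.1 Skeletons

**Lemma 1.** *Let $x_i$ be vectors of dimension at most $n$ with $\|\sum_i x_ix_i^\top\|\le a$. Let $\delta_i$ be independent Bernoulli variables with means $q_i>0$. Suppose that $\|x_i\|^2/q_i\le5a/\ell$ whenever $q_i<1$. Then $\|\sum_i(\delta_i/q_i-1)x_ix_i^\top\|\le a/2$, except with probability $2ne^{-\ell/50}$.*

*Proof.* Apply Bernstein's inequality with $r=5a/\ell$, $v=5a^2/\ell$ and $t=a/2$. ∎

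For a factorization $\mathcal N$, put $\mathcal R(\mathcal N)=\binom{\mathbf I}{Z^{-1}Q}$ and $\mathcal L(\mathcal N)=(\mathbf I\;\;FZ^{-1})$. Then

$$\mathcal N\,\mathcal R(\mathcal N)=\binom{\operatorname{val}\mathcal N}{0},\qquad\mathcal L(\mathcal N)\,\mathcal N=(\operatorname{val}\mathcal N\;\;0). \tag{7}$$

Given their leading identity blocks, $\mathcal R$ and $\mathcal L$ are determined by the zero blocks in (7).

**Lemma 2.** *Let $Y$ have at most $n$ rows and columns. Suppose that positive numbers $\alpha_u,\beta_v$ satisfy*

$$\|Y_{u:}\|^2\le\alpha_u,\qquad\|Y_{:v}\|^2\le\beta_v,\qquad Y_{uv}^2\le\alpha_u\beta_v/\lambda^2.$$

*Form the skeleton $\mathcal S$ with $q_v=\min(1,\ell\beta_v/\lambda^2)$ and $q'_u=\min(1,\ell\alpha_u/\lambda^2)$. Except with probability $O(n^2e^{-\ell/50})$:*

1. $\|C_{u:}\|^2\le2\alpha_u$ *and* $\|R_{:v}\|^2\le2\beta_v$ *for all* $u,v$;
2. $\|Z^{-1}\|\le1/\lambda$ *and* $\|\mathcal L(\mathcal S)\|,\|\mathcal R(\mathcal S)\|\le4$;
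3. $\|\operatorname{val}\mathcal S-Y\|\le5\lambda$.

*Proof.* Lemma 1, applied to the scalars $x_v=Y_{uv}$ with $a=\alpha_u$, bounds $\|C_{u:}\|$. The bound for $R$ is symmetric.

Next apply Lemma 1 to $x_v=(YY^\top+\lambda^2\mathbf I)^{-1/2}Y_{:v}$ with $a=1$. It gives $YY^\top\preceq2(CC^\top+\lambda^2\mathbf I)$. Hence $Y=C\Gamma+E$, where

$$\Gamma=C^\top(CC^\top+\lambda^2\mathbf I)^{-1}Y,\qquad E=\lambda^2(CC^\top+\lambda^2\mathbf I)^{-1}Y$$

satisfy $\|\Gamma\|\le\sqrt2$ and $\|E\|\le\sqrt2\lambda$. Moreover, $\|E_{u:}\|\le\|Y_{u:}\|+\sqrt2\|C_{u:}\|\le3\sqrt{\alpha_u}$.

Now fix $J'$ and apply Lemma 1 twice to the row sample. The vectors $(C^\top C+\lambda^2\mathbf I)^{-1/2}C_{u:}^\top$, with $a=1$, give

$$C^\top C\preceq2(B^\top B+\lambda^2\mathbf I).$$

The vectors $E_{u:}^\top$, with $a=2\lambda^2$, give $\|E'\|^2\le3\lambda^2$. Here $E'$ consists of the sampled and rescaled rows of $E$, so $R=B\Gamma+E'$.

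The core $Z$ of (3) is symmetric, with $Z^2=(BB^\top+\lambda^2\mathbf I)\oplus(B^\top B+\lambda^2\mathbf I)$. Thus $\|Z^{-1}\|\le1/\lambda$ and

$$\|FZ^{-1}\|^2=\|C(B^\top B+\lambda^2\mathbf I)^{-1}C^\top\|\le2.$$

Finally,

$$Q=\binom R0=Z\binom0\Gamma+\binom{E'}{\lambda\Gamma},$$

and the last matrix has norm at most $\sqrt5\lambda$. So $\|Z^{-1}Q\|\le\sqrt2+\sqrt5<\sqrt{15}$, which completes item 2. The same identity gives $\|FZ^{-1}Q-C\Gamma\|\le\sqrt{10}\lambda$. Adding $\|E\|\le\sqrt2\lambda$ proves item 3. ∎

Call a factorization *$(\kappa,\mu)$-stable* if $\|\mathcal L\|,\|\mathcal R\|\le\kappa$ and $\|Z^{-1}\|\le\kappa^2/\mu$. Transposing, padding with zeros and changing $P$ preserve stability. Scaling by $t\ne0$ replaces $\mu$ by $|t|\mu$. A sum of four $(\kappa,\mu)$-stable factorizations is $(2\kappa,\mu)$-stable.

**Lemma 3.** *Let $\mathcal S$ satisfy item 2 of Lemma 2. Let $\mathcal N$ be $(\kappa,\mu)$-stable with $\mu\le\lambda$, and suppose that its value $\hat{\mathcal S}$ satisfies $\|\hat{\mathcal S}-\mathcal S\|\le\lambda/2$. Let $\mathcal N^*$ be the matrix $\mathcal N$, repartitioned so that its upper left block has the same rows and columns as that of $\mathcal S$. Then $\mathcal N^*$ is an $(8\kappa,\mu)$-stable factorization, and $\|\operatorname{val}\mathcal N^*-\operatorname{val}\mathcal S\|\le16\lambda$.*

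*Proof.* Partition $\hat{\mathcal S}$ like $\mathcal S$, and let $\mathcal E=\hat{\mathcal S}-\mathcal S$. Write $Z,Q$ and $\hat Z,\hat Q$ for the blocks of $\mathcal S$ and $\hat{\mathcal S}$. Then $\|\hat Z^{-1}\|\le2/\lambda$, and

$$\hat Z^{-1}\hat Q-Z^{-1}Q=\hat Z^{-1}(\hat Q-\hat ZZ^{-1}Q).$$

The matrix in parentheses is the lower block of $\mathcal E\,\mathcal R(\mathcal S)$, so its norm is at most $2\lambda$. Hence $\|\mathcal R(\hat{\mathcal S})\|\le8$, and likewise $\|\mathcal L(\hat{\mathcal S})\|\le8$. By (7),

$$\operatorname{val}\hat{\mathcal S}-\operatorname{val}\mathcal S=\mathcal L(\mathcal S)\,\mathcal E\,\mathcal R(\hat{\mathcal S}),$$

which has norm at most $16\lambda$.

Let $Z_0$ and $Z^*$ be the cores of $\mathcal N$ and $\mathcal N^*$. The Schur complement of $Z_0$ in $Z^*$ is $\hat Z$, so $Z^*$ is invertible. The block inverse formula reads

$$(Z^*)^{-1}=(0\oplus Z_0^{-1})+\mathcal R_0\hat Z^{-1}\mathcal L_0,$$

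where $\mathcal R_0$ and $\mathcal L_0$ are submatrices of $\mathcal R(\mathcal N)$ and $\mathcal L(\mathcal N)$. Its norm is at most $\kappa^2/\mu+2\kappa^2/\lambda\le3\kappa^2/\mu$.

Applying (7) twice shows that $\mathcal R(\mathcal N^*)=\mathcal R(\mathcal N)\mathcal R(\hat{\mathcal S})$, that $\mathcal L(\mathcal N^*)=\mathcal L(\hat{\mathcal S})\mathcal L(\mathcal N)$, and that $\operatorname{val}\mathcal N^*=\operatorname{val}\hat{\mathcal S}$. ∎

### A.2 Access Through Products

Lemmas 4 and 5 and the proof of Theorem 1 use only the following properties.

> **(P)** The matrix $K$ is symmetric and nonnegative, has an entry at least $1/\nu$, and is accessed through products. We have $H=\min(1,K)$ and $X=f(K)$, where $f$ is nonnegative, 1-Lipschitz, zero on $[0,1]$, and at most $\Lambda$ on the entries of $K$.

These properties imply $0\le X\le\Lambda H$. By (1), they hold for the NetMF matrix.

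**Lemma 4.** *With $\tilde O(1)$ products and $\tilde O(n)$ further time, one can partition the vertices into $g=O(\log^2\nu)$ classes as follows. On each class $I$ the weights lie in some interval $[w_I,2w_I]$. Each pair of classes $(I,J)$ is a $(k,k')$-block for known $k,k'>0$ with*

$$w_Iw_J\sqrt{kk'}\le26\|WHW\|.$$

*Proof.* Scale $W$ so that $1\le w_u\le\nu$, and put $\rho_0=\|WHW\|\ge1/\nu$. We first show how to compute, from a positive vector $x$, a positive vector $y$ with

$$WHWx\le y,\qquad\|y\|\le9\rho_0\|x\|. \tag{8}$$

Let $a_u=\sum_v(1-e^{-K_{uv}})w_vx_v$, so that $a\le HWx\le2a$. For $z>0$, let $\zeta_v$ be independent Poisson variables with means $w_vx_v/z$. Then

$$\mathbb E\,e^{-(K\zeta)_u}=e^{-a_u/z}.$$

By Hoeffding's inequality, averaging over $\ell$ products estimates this to within $0.1$ for every $u$.

Do so for $z=\tau,2\tau,4\tau,\dots$, where $\tau=\|x\|/(2\nu^2\sqrt n)$, ending at the first $z\ge2\nu\sqrt n\|x\|$. There are $O(\log\nu)$ such values, and the last is at least $2\max_u a_u$. Let $z_u$ be the first value whose estimate for $u$ is at least $1/2$.

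Since $e^{-1}<0.4$ and $e^{-1/2}>0.6$, we have $a_u\le z_u\le\max(\tau,4a_u)$. Thus $y_u=2w_uz_u$ satisfies $WHWx\le y\le8WHWx+2\nu\tau\mathbf 1$, which gives (8).

Iterate (8) from $x^0=\mathbf 1$ to obtain $x^1,\dots,x^t$, where $t=\lceil\log_2n\rceil$. Put

$$\rho=\|x^t\|_\infty^{1/t}\le9\sqrt2\,\rho_0\le13\rho_0,\qquad p=\sum_{i=0}^{t-1}\rho^{-i}x^i.$$

Because $\rho^{-t}x^t\le x^0$, we have $WHWp\le\rho p$. As $p$ is positive, the Collatz–Wielandt bound gives $\rho\ge\rho_0$. Hence $1\le p_u\le9^t\sqrt n$.

Group the vertices dyadically by $w_u$ and $p_u$. Let $w_I$ and $p_I$ be the minima over class $I$. For $u\in I$,

$$w_Iw_Jp_J\sum_{v\in J}H_{uv}\le(WHWp)_u\le2\rho p_I.$$

So we may take $k=2\rho p_I/(w_Iw_Jp_J)$ and, symmetrically, $k'=2\rho p_J/(w_Iw_Jp_I)$. Then $w_Iw_J\sqrt{kk'}=2\rho$. ∎

**Lemma 5.** *Suppose that the row sums of $H_{IJ}$ are at most $2s$, where $s\ge1$, and let $0<\eta\le1$. With $\tilde O(s/\eta)$ products and $\tilde O(ns/\eta)$ further time, one can compute $N$ with $|X_{IJ}-N|\le\eta H_{IJ}$ and at most $4s$ non-zeros per row. The same holds with rows and columns exchanged.*

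*Proof.* Hash the elements of $J$ independently into $\lceil40s/\eta\rceil$ buckets. Multiply $K$ by the indicator of each bucket. For each binary digit, also multiply $K$ by the indicator of those members of the bucket whose index has that digit equal to 1.

For each row and bucket, decode an index by setting a digit to 1 exactly when the corresponding sum is at least 1. Keep it as a *candidate* for that row if it lies in $J$. Repeat the whole procedure $\ell$ times.

Fix $(u,v)\in I\times J$. In one repetition, the sum of $H_{uv'}$ over the other members $v'$ of the bucket of $v$ has mean at most $\eta/20$. With probability at least $0.9$ it is at most $\eta/2$. In that event each of its terms is below 1, so it equals the corresponding sum of $K_{uv'}$. Except with probability $n^210^{-\ell}$, this event occurs in some repetition for every pair.

It follows that every $v$ with $K_{uv}\ge1$ is a candidate for row $u$. Also, the minimum $\hat K_{uv}$ of the $\ell$ bucket totals containing $v$ lies in $[K_{uv},K_{uv}+\eta/2]$. Set $N_{uv}=f(\hat K_{uv})$ for candidates, and $N_{uv}=0$ otherwise.

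If $K_{uv}\le1/2$, then $N_{uv}=X_{uv}=0$. Otherwise $H_{uv}>1/2$, which happens at most $4s$ times per row, and the error is at most $\eta/2\le\eta H_{uv}$. The column version follows from the symmetry of $K$. ∎

### A.3 Proofs of the Main Results

**Proof of Theorem 1.** We show by downward induction on $j$ that Refine returns a factorization $\mathcal N$ with the following properties.

- (i) $\|\operatorname{val}\mathcal N-X_{IJ}\|\le\gamma_j\sqrt{kk'}$.
- (ii) $\mathcal N$ is $(16^{h-j},\mu)$-stable, where $\mu=\gamma_h\sqrt{kk'}/21$.

For $j=h$ the core is empty, and (i) follows from $\eta_h\le\gamma_h$ and the Schur test.

Let $j<h$, so that $\eta_j>\gamma_j$ and $s\ge\ell$. The matrix $Y=X_{IJ}-N$ satisfies $Y_{uv}^2\le\eta_j^2H_{uv}$. Lemma 2 applies with $\alpha_u=\eta_j^2k$ and $\beta_v=\eta_j^2k'$, because

$$\alpha_u\beta_v/\lambda^2=\eta_j^2(21\eta_j/\gamma_j)^2\ge\eta_j^2.$$

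Its sampling rates are exactly $q$ and $q'$. Thus $\|\operatorname{val}\mathcal S-Y\|\le5\lambda$.

Apply Lemma 1 to the scalars $\sqrt{H_{uv}}$ with $a=k$. It shows that the row sums of $H_{IJ'}$ are at most $2qk\le2s$. Likewise, the column sums of $H_{I'J}$ are at most $2q'k'\le2s$. Hence Lemma 5 applies in line 3, and all three recursive calls receive valid inputs.

In $\hat{\mathcal S}$, the three returned values are scaled by $q^{-1/2}$, $q'^{-1/2}$ and $-(qq')^{-1/2}$, and the third appears twice. For each call, the geometric mean of its two block parameters, times the absolute value of its scaling factor, is $\sqrt{2kk'}$ or $2\sqrt{kk'}$. By induction,

$$\|\hat{\mathcal S}-\mathcal S\|\le8\gamma_{j+1}\sqrt{kk'}=\lambda/2.$$

For the same reason, each of the four scaled factorizations is $(16^{h-j-1},\mu)$-stable. The remaining terms of $\hat{\mathcal S}$ are explicit matrices. So the factorization in line 5 is $(2\cdot16^{h-j-1},\mu)$-stable, with $\mu\le\lambda$. Lemma 3 now gives (ii). It also bounds the total error by $5\lambda+16\lambda=\gamma_j\sqrt{kk'}$, which is (i).

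*Error.* By (i) and Lemma 4, each block of the weighted error has norm at most

$$4w_Iw_J\gamma_0\sqrt{kk'}\le104\gamma_0\|WHW\|.$$

A $g\times g$ block matrix has norm at most $g$ times its largest block norm. The total weighted error is therefore at most $\frac\epsilon2\|WHW\|$. Symmetrizing does not increase it.

*Time and size.* We have $h\le\log_2\log_2(1/\gamma_0)+O(1)$. Any constant raised to the power $h$ is therefore $\tilde O(1)$. In particular, $1/\gamma_h=\tilde O(1/\epsilon)$, and there are $O(g^23^h)=\tilde O(1)$ calls.

Since $\eta_j^2/\eta_{j+1}\le4\Lambda^2$, each call uses $\tilde O(\epsilon^{-2})$ products and creates $\tilde O(n\epsilon^{-2})$ non-zeros. Its output contains four copies of outputs from the next level, and $\tilde O(n\epsilon^{-2})$ other entries. So the final size and all remaining work are $\tilde O(n\epsilon^{-2})$. As $n\le2m$, the total time is $\tilde O(Tm\epsilon^{-2})$.

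*Products with the output.* Every input $N$ satisfies $|N|\le2\Lambda H_{IJ}$. By the scaling calculation above, a level-$j$ output has $\|\mathcal N\|\le a_j\sqrt{kk'}$, where $a_h=2\Lambda$ and $a_j=8a_{j+1}+O(\Lambda)$. Thus $a_0=\tilde O(1)$. Together with (ii), this places the singular values of each top-level core $Z$ in a known interval whose endpoints have ratio $\tilde O(1/\epsilon)$.

Chebyshev iteration then gives a polynomial $\psi$ of degree $\tilde O(\epsilon^{-1}\log(1/\xi))$ with $\|\mathbf I-\psi(Z^\top Z)Z^\top Z\|\le\xi$. Here $\psi$ is evaluated as a matrix polynomial. Replacing $Z^{-1}$ by $\psi(Z^\top Z)Z^\top$ changes the value by at most

$$\xi\|F\|\|Z^{-1}Q\|\le\xi a_016^h\sqrt{kk'}.$$

With $\xi=\gamma_0/(a_016^h)$, the error bound at most doubles, so (4) still holds. A product now takes $\tilde O(1/\epsilon)$ sparse multiplications, each of cost $\tilde O(n\epsilon^{-2})$. ∎

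**Proof of Corollary 1.** Inequality (5) follows from (4), (1) and $H\le K$. Write $\hat X-X=D^{-1/2}ED^{-1/2}$. The inequality $\sigma_{i+j-1}(Y_1Y_2)\le\sigma_i(Y_1)\sigma_j(Y_2)$ gives the singular value bound. For the Frobenius bound,

$$\sum_{u,v}\frac{E_{uv}^2}{d_ud_v}\le\sum_{u,v}\frac{E_{uv}^2}2\Big(\frac1{d_u^2}+\frac1{d_v^2}\Big)\le\|E\|^2\sum_u\frac1{d_u^2}.$$

The last claim follows from $\|X-\hat X_d\|\le\|X-\hat X\|+\sigma_{d+1}(\hat X)$ and Weyl's inequality. ∎

**Proof of Theorem 2.** Let $\phi(x)=\log(1+x)$ and $\theta_j=2^j\epsilon/(4bn)$. Let $r=O(\log\nu)$ be the first index with $\theta_r\ge\operatorname{vol}(G)/d_{\min}$. Define

$$f_j(y)=\frac{\phi\big(\theta_j\min(2,\max(1,y))\big)-\phi(\theta_j)}{\phi(\theta_j)}.$$

Telescoping gives

$$\phi(K)=\phi(\min(\theta_0,K))+\sum_{j<r}\phi(\theta_j)f_j(K/\theta_j).$$

By (1), $\|\phi(K)\|\ge\phi(1/b)\ge1/(2b)$. The first term has norm at most $n\theta_0\le\frac\epsilon2\|\phi(K)\|$, and we discard it.

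By concavity, $f_j$ is 1-Lipschitz and at most 1. So $K/\theta_j$ and $f_j$ satisfy (P) for $j<r$. Apply the algorithm to each of these pairs, with $W=\mathbf I$ and accuracy $\epsilon/(2r)$.

Concavity also gives $\phi(\theta_j)\min(1,K/\theta_j)\le\phi(K)$. Each of the $r$ terms therefore contributes error at most $\frac\epsilon{2r}\|\phi(K)\|$. Adding the scaled factorizations proves the theorem. ∎

**Proof of Theorem 3.** In this proof take $\ell=\lceil c\log n\rceil$. Put

$$\Pi=\operatorname{diag}(\pi),\quad\lambda=\frac\epsilon{12b},\quad t=\frac1{b\lambda},\quad s=\frac\ell{b\lambda^2},\quad Y=\Pi^{1/2}\min(t,X)\,\Pi^{1/2}.$$

We have $0\le X-\min(t,X)\le e^{-t}K\le K/t$. By (1), $\|Y-\Pi^{1/2}X\Pi^{1/2}\|\le\lambda$.

Since $X_{uv}^2\le K_{uv}$ and $K\pi=\mathbf 1/b$, Lemma 2 applies with $\alpha_u=\beta_u=\pi_u/b$. With high probability it samples $O(s)$ rows and columns. We compute them exactly in time $O(Tms)$, and then compute $Z^{-1}Q$ in time $O(ns^2)$.

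Let $\bar Y$ be the symmetric part of $FZ^{-1}Q$. Each of its entries can now be evaluated in time $O(s)$. Lemma 2 gives

$$\|\bar Y-Y\|\le5\lambda,\qquad\|\bar Y_{u:}\|^2\le\frac{32\pi_u}b,\qquad|\bar Y_{uv}|\le\frac{2\sqrt{\pi_u\pi_v}}{b\lambda}.$$

Keep each unordered pair $\{u,v\}$, allowing $u=v$, independently with probability $\min(1,s\max(\pi_u,\pi_v))$. Divide the kept entries by this probability, and call the result $\hat Y$. With high probability, $O(ns)$ pairs are kept. They can be generated in proportional time by sorting the degrees and making geometric skips.

Bernstein's inequality applies with $r=2\lambda/\ell$ and $v=32\lambda^2/\ell$. It gives $\|\hat Y-\bar Y\|\le6\lambda$, except with probability $2ne^{-\ell/2}$. The three errors sum to $12\lambda=\epsilon/b$, so $\hat X=\Pi^{-1/2}\hat Y\Pi^{-1/2}$ satisfies (5). ∎

**Proof of Theorem 4.** Here $n=2k+2$ and $\operatorname{vol}(G)=4k$. For leaves $u,v$ of the same star, $K_{uv}=4\lfloor T/2\rfloor/T\in[4/3,2]$. On this $k\times k$ block, $X$ is therefore a constant $x_0\in[0.28,1]$.

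Let $\Phi$ be the same block of $\hat X$, and let $z$ be its number of non-zeros. Leaves have degree 1, so (5) gives $\|\Phi-x_0\mathbf 1\mathbf 1^\top\|\le4\epsilon k$. Hence $\mathbf 1^\top\Phi\mathbf 1\ge k^2/5$. By the Cauchy–Schwarz inequality,

$$z\ge\frac{k^4}{25\|\Phi\|_F^2}.$$

Part (a) follows from $\|\Phi\|_F\le k+4\epsilon k^{3/2}$.

For (b), every leaf $u$ has $\tilde L_{uu}\le2L_{uu}\le2$. So the positive entries in row $u$ of $D-\tilde L$ sum to at most 3. Since $(\log\max(1,x))^2\le\max(0,x)$, we obtain $\|\Phi\|_F^2\le4k\cdot3k$. Thus $z\ge k^2/300$. ∎
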